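\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Th]{Example}
\newtheorem{df}[Th]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{EQUALITY IN THE WEIERSTRASS CONDITION\\ AND STURMIAN MINIMIZERS\\
ON SLOWLY VARYING TIME SCALES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lipschitz strong minimizers of nonconvex variational problems near a
point where slowly varying gaps of a time scale accumulate and the Weierstrass
condition admits exactly two nondegenerate velocities. Assume the strict Kelley
condition and a finite limit for the second delta derivative of the graininess.
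We compute a number $\omega$ such that the minimizer changes velocity finitely
often if $\omega\notin[0,1]$. If $0<\omega<1$ and it changes infinitely often,
the frequency of one velocity is $\omega$, and for irrational $\omega$ the
sequence of velocities is asymptotically Sturmian. A converse is proved for
scalar problems under growth conditions. On $\{1/j\}\cup\{0\}$ the frequency can
differ from that of the classical singular arc.
\end{abstract}

\section{Introduction}

Where the gaps of a time scale accumulate, minimizers can behave in ways seen
neither on an interval nor on a fixed finite grid.

The Euler--Lagrange and Legendre conditions for weak minima on time scales are
due to Bohner \cite{B} and to Hilscher and Zeidan \cite{HZ}. Malinowska and
Torres \cite{MT} introduced strong minima and showed, on
$\T=\{1/j:j\in\N\}\cup\{0\}$, that the two notions differ. They obtained the
Weierstrass condition for minimizers with piecewise rd-continuous derivative,
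assuming convexity in the velocity at right-scattered points. The maximum
principle of Bourdin and Tr\'elat \cite{BT} needs no convexity, but it maximizes
the Hamiltonian only at almost every right-dense point. On a countable time scale
it reduces to stationarity. For fine grids there are also approximate maximum
principles \cite[Section~6.4]{M}.

None of these conditions says how a minimizer chooses between two velocities
that both maximize the Hamiltonian. This is the main difficulty with a nonconvex
Lagrangian. On an interval it produces corners, or sliding regimes in which only
a generalized curve attains the infimum \cite{Y}. On a countable time scale,
growth conditions give ordinary minimizers, and these must select one of the two
velocities on each small gap. Which sequences of selections can occur?

We answer this for $C^3$ Lagrangians in any dimension, at an accumulation point
where the graininess satisfies $\mu^\Delta\to0$ and $\mu^{\Delta\Delta}\to m<\infty$.
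We assume two nondegenerate velocities and the strict form $A_0<A_1$ of Kelley's
condition \cite{K}. The answer depends on
\[
\omega=-\frac{A_0+cm}{A_1-A_0},
\]
where $A_0$, $A_1$ and $c$ are explicit in the derivatives of the Lagrangian. If
$\omega\notin[0,1]$, there are finitely many switches. If $0<\omega<1$ and there
are infinitely many, then every block of $N$ steps close enough to the point uses
the second velocity $N\omega$ times, with an error of at most one. For irrational
$\omega$ this leaves $N+1$ of the $2^N$ conceivable blocks, namely the Sturmian
ones. The borderline values $\omega=0,1$ are not treated.

For $m=0$ the number $\omega$ is the classical singular control. The term $cm$
comes from the time scale, and the example of \cite{MT}, with $m=2$, is critical
for it. There the coefficient of a classical null Lagrangian can determine the
frequency of the minimizer.

Sturmian words \cite{MH} are known to be optimal in several homogeneous discrete
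models: lattice gases \cite{Hu,PU}, Frenkel--Kontorova chains \cite{AL} and
queues \cite{Ha}. Exchanging $01$ with $10$ is a standard device in that subject,
and our last combinatorial step is of that kind. The term $cm$ is akin to the
corrections of backward error analysis \cite{HLW}. To our knowledge, no such law
has been proved for general Lagrangians, or on time scales.

Section~\ref{sec:ts} fixes the notation. Section~\ref{sec:main} contains the
necessary condition (Theorem~\ref{main}). In Section~\ref{sec:conv} we show, for
scalar problems with suitable growth on short intervals, that minimizers issuing
from a singular point with $0<\omega<1$ do switch infinitely often
(Theorem~\ref{conv}). Section~\ref{sec:sp} treats power time scales, uniform
grids and the $q$-calculus.

\section{Time Scales Calculus}
\label{sec:ts}

We use the notation of \cite{BP}. Thus $\T\subset\R$ is closed, $\sigma$ is the
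forward jump, $\mu(t)=\sigma(t)-t$, $x^\sigma=x\circ\sigma$, and $x^\Delta$ is
the delta derivative. Intervals on which admissible functions are defined are
intersected with $\T$. Integrals are Lebesgue delta integrals, for which a
right-scattered point $t$ has mass $\mu(t)$; see \cite[Section~2.1]{BT}. The class
$C^1_{prd}$ used in \cite{HZ,MT} consists of Lipschitz functions, and their
derivatives have right limits at right-dense points.

\begin{df}
Suppose that the points of $\T$ immediately to the right of $\tau$ form a
sequence $(s_k)_{k\le0}$ with $s_{k+1}=\sigma(s_k)$ and $s_k\to\tau$ as
$k\to-\infty$. Put $\mu_k=\mu(s_k)$ and
\[
\nu_k=\mu^\Delta(s_k)=\frac{\mu_{k+1}-\mu_k}{\mu_k},\qquad
m_k=\mu^{\Delta\Delta}(s_k)=\frac{\nu_{k+1}-\nu_k}{\mu_k}.
\]
We call $\T$ \emph{slowly varying at $\tau$, with curvature} $m\in[0,\infty]$, if
$\nu_k\to0$ and $m_k\to m$.
\end{df}

Unless stated otherwise, limits and the symbols $O$, $o$ refer to $k\to-\infty$.

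\begin{Example}\label{power}
The time scale $\T_\alpha=\{j^{-\alpha}:j\in\N\}\cup\{0\}$, $\alpha>0$, is slowly
varying at $0$. At $j^{-\alpha}$ one has $\mu^\Delta\sim(\alpha+1)/j$ and
$\mu^{\Delta\Delta}\sim(1+1/\alpha)j^{\alpha-1}$. Hence $m=0$ for $\alpha<1$,
$m=2$ for $\alpha=1$, and $m=\infty$ for $\alpha>1$.
\end{Example}

\begin{Lemma}\label{grid}
Let $\T$ be slowly varying at $\tau=0$. Then $\mu_k=o(s_k)$. If $m<\infty$, then
\[
\nu_k=(m+o(1))s_k,\quad \mu_k=(m/2+o(1))s_k^2,\quad \nu_k^2=(2m+o(1))\mu_k .
\]
If $m=\infty$, then $\nu_k>0$ near $0$, $s_k=o(\nu_k)$ and $s_k^2=o(\mu_k)$.
\end{Lemma}

\begin{proof}
We have $s_k=\sum_{j<k}\mu_j$, $\mu_k=\sum_{j<k}\mu_j\nu_j$ and
$\nu_k=\sum_{j<k}\mu_jm_j$. These give everything except $\nu_k^2=o(\mu_k)$ for
$m=0$. Near $0$, if $\nu_j$ and $\nu_{j+1}$ have the same sign, then
\[
|\nu_{j+1}^2-\nu_j^2|=|m_j|\mu_j|\nu_j+\nu_{j+1}|\le2|m_j|\,|\mu_{j+2}-\mu_j| .
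\]
Move from $k$ in the direction in which $\mu$ decreases, for as long as $\nu$
keeps its sign. The indices visited have $\mu_j\le\mu_k$, so they tend to
$-\infty$ with $k$. At the far end either $\nu_j\to0$, or the sign is lost and
$\nu_j=O(\mu_k)$. Summing the displayed inequality gives the claim.
\end{proof}

For irrational $\omega\in(0,1)$, a \emph{Sturmian block of slope $\omega$} is a
word
\[
\bigl(\lfloor(j+1)\omega+\varrho\rfloor-\lfloor j\omega+\varrho\rfloor\bigr)_{0\le j<N},
\qquad\varrho\in\R .
\]
There are exactly $N+1$ such words of length $N$ \cite{MH}.

\section{The Sturmian Necessary Condition}
\label{sec:main}

Let $f\in C^3(\R\times\R^n\times\R^n)$ and let $t_0<t_1$ be points of $\T$. We
consider the problem
\begin{equation}\label{vp}
\text{minimize}\quad\mathcal L[x]=\int_{t_0}^{t_1}f(t,x^\sigma(t),x^\Delta(t))\,\Delta t
\end{equation}
among Lipschitz functions with prescribed values at $t_0$ and $t_1$. As in
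\cite{MT}, $\bar x$ is a \emph{strong local minimizer} if, for some $\delta>0$,
it is optimal among admissible $x$ with $\sup|x-\bar x|<\delta$. Fix such an
$\bar x$. The du Bois-Reymond argument gives a Lipschitz \emph{momentum} $p$ with
\begin{equation}\label{EL}
p=f_v(t,\bar x^\sigma,\bar x^\Delta),\qquad p^\Delta=f_x(t,\bar x^\sigma,\bar x^\Delta)
\end{equation}
almost everywhere, and so at every right-scattered point of $[t_0,t_1)$.

\begin{Lemma}\label{comp}
Let $t_0\le s<s'<t_1$ be points of $\T$. Let $x$ be Lipschitz on $[s,s']$ with
$x(s)=\bar x(s)$ and $\sup|x-\bar x|<\delta$. If $e=x(s')-\bar x(s')$ satisfies
$|e|\le t_1-s'$, then
\[
\int_s^{s'}\bigl[f(t,x^\sigma,x^\Delta)-f(t,\bar x^\sigma,\bar x^\Delta)\bigr]\Delta t
-p(s')\cdot e\ \ge\ -\frac{C|e|^2}{t_1-s'} .
\]
The constant depends only on $f$ and on bounds for $|t|$, $|\bar x|$ and
$|\bar x^\Delta|$.
\end{Lemma}

\begin{proof}
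Extend $x$ by $\bar x$ on the left and by $\bar x+\xi$ on the right, where
$\xi(t)=e(t_1-t)/(t_1-s')$. By \eqref{EL} and Taylor's formula, the integral over
$[s',t_1]$ changes by $\int_{s'}^{t_1}(p\cdot\xi)^\Delta\Delta t=-p(s')\cdot e$,
up to $C|e|^2/(t_1-s')$. Now use minimality.
\end{proof}

Let $\T$ be slowly varying at $\tau\in[t_0,t_1)$. Write $x_k=\bar x(s_k)$,
$v_k=\bar x^\Delta(s_k)$, $p_k=p(s_k)$ and $z_k=(s_k,x_k,p_k)$. Then
$z_k\to z_*=(\tau,\bar x(\tau),p(\tau))$. Lemma~\ref{comp}, applied to one gap,
gives
\begin{equation}\label{W}
p_k\cdot v-f(s_k,x_k,v)\le p_k\cdot v_k-f(s_k,x_k,v_k)+C\mu_k
\end{equation}
for $v$ in any bounded set. So every cluster value of $(v_k)$ maximizes the
Hamiltonian at $z_*$, which is the Weierstrass condition. If the maximizer is
unique, $\bar x^\Delta(\tau+)$ exists. We study the next case.

\begin{df}
A point $z_*=(\tau,x_*,p_*)$ is a \emph{double point} if
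$v\mapsto p_*\cdot v-f(\tau,x_*,v)$ attains its maximum over $\R^n$ at exactly
two points $v^0,v^1$, and $f_{vv}$ is positive definite at both.
\end{df}

Near a double point let $H^i(t,x,p)$ be the maximum of $p\cdot v-f(t,x,v)$ over
$v$ close to $v^i$. The maximizer is $H^i_p$, and there $H^i_x=-f_x$ and
$H^i_t=-f_t$. Hence $H^i\in C^3$. Let
\[
D_iG=G_t+G_x\cdot H^i_p-G_p\cdot H^i_x
\]
be the derivative along the flow of $H^i$, and set
\begin{gather*}
\Phi=H^1-H^0,\qquad \bar H=\tfrac12(H^0+H^1),\\
B=D_0\Phi=D_1\Phi,\qquad A_i=D_iB,\qquad c=\Phi_x\cdot\bar H_p .
\end{gather*}
Without an argument, $B$, $A_i$ and $c$ denote values at $z_*$. Note that
$\Phi(z_*)=0$ and
\[
c=\tfrac12\bigl(f_x(\tau,x_*,v^0)-f_x(\tau,x_*,v^1)\bigr)\cdot(v^0+v^1).
\]

\begin{Example}\label{model}
Let $n=1$, $W(v)=v^2(1-v)^2$ and
\begin{equation}\label{mod}
f(t,x,v)=W(v)+\tfrac12(x-\theta t)^2+\beta xv .
\end{equation}
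The double points are those where $u=p-\beta x$ vanishes. At each of them
$v^0=0$, $v^1=1$ and $c=-\beta/2$. Moreover $\Phi$ is a function of $u$ with
derivative $1$ at $0$, and $D_iu=x-\theta t$. At $z_*=(0,0,0)$ we therefore have
$B=0$ and $A_i=i-\theta$.
\end{Example}

If $z_*$ is a double point, then near $\tau$ each $v_k$ is close to $v^{\e_k}$
for a unique \emph{phase} $\e_k\in\{0,1\}$. We call $k$ a \emph{switch} if
$\chi_k=\e_{k+1}-\e_k\ne0$. The signs $\chi_k$ of successive switches alternate.
There are finitely many switches exactly when $\bar x^\Delta(\tau+)$ exists.

\begin{Th}[Sturmian necessary condition]\label{main}
Let $\T$ be slowly varying at $\tau\in[t_0,t_1)$ with curvature $m$. Let $\bar x$
be a Lipschitz strong local minimizer of \eqref{vp} for which
$z_*=(\tau,\bar x(\tau),p(\tau))$ is a double point.
\begin{itemize}
\item[(i)] If $B\ne0$, or if $m=\infty$ and $c\ne0$, there are finitely many
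switches.
\end{itemize}
Assume now that $m<\infty$ and $A_0<A_1$, and put
\begin{equation}\label{omega}
\omega=-\frac{A_0+cm}{A_1-A_0}.
\end{equation}
\begin{itemize}
\item[(ii)] If $\omega\notin[0,1]$, there are finitely many switches.
\item[(iii)] If $0<\omega<1$ and there are infinitely many switches, then for
each $N$ there is $k_N$ such that
\begin{equation}\label{bal}
|\e_k+\dots+\e_{k+N-1}-N\omega|\le1\qquad\text{for all }k\le k_N .
\end{equation}
For irrational $\omega$, all blocks $\e_k\dots\e_{k+N-1}$ with $k\le k_N$ are
Sturmian of slope $\omega$. For every $\omega\in(0,1)$, $\bar x$ has the right
derivative $(1-\omega)v^0+\omega v^1$ at $\tau$.
\end{itemize}
\end{Th}

The proof compares $\bar x$ with solutions of the canonical equations having
other phases. An \emph{orbit} with phases $(\e_j)$ is a sequence
$z_j=(s_j,x_j,p_j)$ near $z_*$ such that, with $w_j=(s_j,x_{j+1},p_j)$,
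\begin{equation}\label{orbit}
x_{j+1}-x_j=\mu_jH_p^{\e_j}(w_j),\qquad p_{j+1}-p_j=-\mu_jH_x^{\e_j}(w_j).
\end{equation}
Its $j$th step contributes $p_j\cdot(x_{j+1}-x_j)-\mu_jH^{\e_j}(w_j)$ to
$\mathcal L$. By \eqref{EL} the minimizer is an orbit. On a short interval
$[s,s']$, with $s=\tau$ allowed, the contraction principle gives an orbit $z'_j$
with the same initial point as the minimizer and with any phases $\e'_j$. Put
\[
d_j=\e'_j-\e_j,\qquad \hat w_j=\tfrac12(w_j+w'_j),\qquad \eta_j=w'_j-w_j .
\]

\begin{Lemma}\label{ident}
With this notation, and with sums over the steps in $[s,s']$, there is a number
\begin{equation}\label{Gamma}
\Gamma=-\sum_j\mu_jd_j\Bigl[\Phi(\hat w_j)-\tfrac18\Phi''(\hat w_j)(\eta_j,\eta_j)\Bigr]
+O\Bigl(\sum_j\mu_j|\eta_j|^3\Bigr)
\end{equation}
such that, whenever Lemma~\ref{comp} applies to $x'$,
\begin{equation}\label{lower}
\Gamma\ge-C\,\frac{|z'(s')-z(s')|^2}{t_1-s'} .
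\end{equation}
\end{Lemma}

\begin{proof}
Let $S_j,S'_j$ be the integrals of $f$ along the two orbits over $[s,s_j]$. Set
\[
\Gamma_j=S'_j-S_j-\tfrac12(p'_j+p_j)\cdot(x'_j-x_j),
\]
and let $\Gamma$ be the value at $s'$. The left side in Lemma~\ref{comp} equals
$\Gamma+\frac12(p'-p)\cdot(x'-x)$, evaluated at $s'$. This gives \eqref{lower}.
Substituting \eqref{orbit} yields the exact identity
\[
\frac{\Gamma_{j+1}-\Gamma_j}{\mu_j}
=\bigl[H^{\e_j}+\tfrac12\nabla H^{\e_j}\cdot\eta_j\bigr](w_j)
-\bigl[H^{\e'_j}-\tfrac12\nabla H^{\e'_j}\cdot\eta_j\bigr](w'_j).
\]
Each bracket equals
$H(\hat w_j)-\frac18H''(\hat w_j)(\eta_j,\eta_j)+O(|\eta_j|^3)$ for its own
Hamiltonian $H$. Summation gives \eqref{Gamma}.
\end{proof}

Along the minimizer define
\begin{equation}\label{defs}
\varphi_k=\Phi(z_k)+c(z_k)\mu_k,\quad b_k=B(z_k)+c(z_k)\nu_k,\quad
Y_k=b_k+\frac{\nu_k}{\mu_{k+1}}\varphi_k .
\end{equation}
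The quantity $Y_k$ measures the cost of exchanging two adjacent phases.

\begin{Lemma}\label{swap}
At every switch close to $\tau$,
\begin{equation}\label{one}
\varphi_k=O(\mu_k),\qquad \chi_kY_k\ge-C(\mu_k+\nu_k^2).
\end{equation}
If $m<\infty$, $N$ is fixed, $\chi_k=1$, $\chi_l=-1$ and $2\le|k-l|\le N$, then
\begin{equation}\label{two}
\mu_k\mu_{k+1}Y_k-\mu_l\mu_{l+1}Y_l\ge-o(\mu_k^3).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{W}, $(2\e_k-1)\Phi(z_k)\ge-C\mu_k$. At a switch we use this at $k$ and
at $k+1$ and obtain $\Phi(z_k)=O(\mu_k)$. This is the first assertion.

Let $\e'$ arise from $\e$ by exchanging the two phases at one switch, or at two
switches as in the statement. Let $[s,s']$ be the smallest interval containing
the altered steps. All its steps have length $(1+o(1))\mu$, where $\mu=\mu(s)$,
and all orbit points over it are within $O(\mu)$ of one another. Let
$X=(0,\Phi_p,-\Phi_x)$, evaluated at any one of them. By \eqref{orbit},
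\begin{equation}\label{diff}
z'_j-z_j=\Bigl(\sum_{i<j}\mu_id_i\Bigr)X+O(\mu^2).
\end{equation}
An exchange at $k$ has $d_k=\chi_k=-d_{k+1}$, so it adds $-\chi_k\mu_k\nu_k$ to
the sum in \eqref{diff}.

We compute the contribution to \eqref{Gamma} of either exchange, and denote its
index by $k$. By \eqref{diff}, $z'_k-z_k=o(\mu)$. Put
$\hat z=\frac12(z_k+z'_k)$. On the steps $k,k+1$ one orbit has phases $01$ and
the other has $10$. Expanding \eqref{orbit} to second order and averaging over
the two orbits gives
\begin{align*}
\hat w_k&=\hat z+\bigl(0,\ \mu_k\bar H_p(\hat z),\ 0\bigr)+\mu^2(u_1+o(1)),\\
\hat w_{k+1}&=\hat z+\bigl(\mu_k,\ (\mu_k+\mu_{k+1})\bar H_p(\hat z),\
-\mu_k\bar H_x(\hat z)\bigr)+\mu^2(u_2+o(1)).
\end{align*}
The vectors $u_1,u_2$ depend only on derivatives of $H^0,H^1$ at $z_*$. They do
not depend on $\chi_k$, because the average is symmetric in the two orbits. Also
\[
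\eta_k=\chi_k\mu(0,\Phi_p(z_*),0)+o(\mu),\qquad
\eta_{k+1}=\chi_k\mu(0,0,-\Phi_x(z_*))+o(\mu),
\]
and the sign disappears from the quadratic terms of \eqref{Gamma}. The
contribution is therefore $\chi_k$ times
\begin{equation}\label{contr}
(\mu_{k+1}-\mu_k)\Phi(\hat z)+\mu_k\mu_{k+1}B(\hat z)
+(\mu_{k+1}^2-\mu_k^2)c(\hat z)+(\gamma+o(1))\mu^3,
\end{equation}
where $\gamma$ depends only on $f$ and $z_*$. Since $\nabla\Phi\cdot X=0$,
\eqref{diff} gives $\Phi(\hat z)=\Phi(z_k)+O(\mu^2)$. Hence $\hat z$ may be
replaced by $z_k$ in \eqref{contr}, with an error $o(\mu^3)$. By \eqref{defs} the
contribution equals
\[
\chi_k\bigl(\mu_k\mu_{k+1}Y_k+(\gamma+o(1))\mu^3\bigr).
\]
The remainder in \eqref{Gamma} is $O(\mu^4)$.

For one exchange $|z'(s')-z(s')|=O(\mu|\nu_k|+\mu^2)$, and \eqref{lower} gives
\eqref{one}. For two opposite exchanges $\gamma$ cancels. If $m<\infty$, then
\[
\mu_{j+1}\nu_{j+1}-\mu_j\nu_j=\mu_j\mu_{j+1}m_j+\mu_j\nu_j^2=O(\mu^2)
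\]
by Lemma~\ref{grid}. So $z'(s')-z(s')=O(\mu^2)$, and \eqref{lower} gives
\eqref{two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\tau=0$, and suppose throughout that there are infinitely many switches.
By \eqref{orbit},
\begin{equation}\label{evol}
\begin{aligned}
\Phi(z_{k+1})-\Phi(z_k)&=\mu_kB(z_k)+O(\mu_k^2),\\
B(z_{k+1})-B(z_k)&=\mu_k(A_{\e_k}+o(1)).
\end{aligned}
\end{equation}

\emph{Step 1: proof of (i).} At switches $\varphi_k=O(\mu_k)$, so $Y_k\to B$
along them. Since $\chi_k$ alternates, \eqref{one} forces $B=0$. Let $m=\infty$.
Then $B(z_k)=O(s_k)=o(\nu_k)$. As $\mu_k$ is increasing near $0$, we also have
$\Phi(z_k)=O(s_k^2+s_k\mu_k)=o(\mu_k)$. Hence $Y_k=(2c+o(1))\nu_k$, while
$\mu_k+\nu_k^2=o(\nu_k)$. Now \eqref{one} forces $c=0$.

\emph{Step 2: proof of (ii).} From now on $m<\infty$ and $A_0<A_1$. Put
\[
a_i=A_i+cm=(A_1-A_0)(i-\omega).
\]
From \eqref{defs} and \eqref{evol},
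\begin{equation}\label{rec}
\varphi_{k+1}-\varphi_k=\mu_kb_k+O(\mu_k^2),\qquad
b_{k+1}-b_k=\mu_k(a_{\e_k}+o(1)).
\end{equation}
Let $F$ be the $C^{1,1}$ function of a real variable with $F(0)=F'(0)=0$ and
$F''=a_{\e_k}$ on $(s_k,s_{k+1})$. Since $\varphi_k,b_k\to0$, summation gives
\begin{equation}\label{F}
b_k=F'(s_k)+o(s_k),\qquad\varphi_k=F(s_k)+o(s_k^2).
\end{equation}
If $m>0$, then $\nu_k/\mu_{k+1}\sim2/s_k$, so at switches \eqref{one} gives
\begin{equation}\label{U}
\chi_kU(s_k)\ge-o(s_k^2),\qquad\text{where }U(t)=tF'(t)+2F(t).
\end{equation}
Let $\omega\notin[0,1]$. Then $a_0a_1>0$, so $F(t)/t^2$ and $U(t)/t^2$ have a
fixed sign and stay away from zero. For $m>0$ this contradicts \eqref{U}. For
$m=0$ it contradicts $\varphi_k=O(\mu_k)=o(s_k^2)$ at switches.

In the remaining steps $0<\omega<1$, that is, $a_0<0<a_1$.

\emph{Step 3: if $m>0$, then $b_k=o(\sqrt{\mu_k})$ and $\varphi_k=o(\mu_k)$.}
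For consecutive switches $l<k$ the ratio $s_k/s_l$ is bounded. Otherwise, along
a subsequence, $U(s_k)=(2a_{\e_k}+o(1))s_k^2$. Since $\chi_ka_{\e_k}<0$, this
contradicts \eqref{U}.

The functions $\lambda^{-2}F(\lambda t)$ have bounded second derivatives. Let $G$
be any limit of them in $C^1_{loc}[0,\infty)$ as $\lambda\to0$. By \eqref{F} and
Lemma~\ref{grid} it suffices to prove that $G=0$. We have $G(0)=G'(0)=0$ and
$a_0\le G''\le a_1$. Put $V=tG'+2G$, and let $(r_1,r_2)$ be a component of
$\{V<0\}$. By \eqref{U}, a compact part of it contains no rescaled switch with
$\chi_k=1$ once $\lambda$ is small. The bound on ratios then gives
$0<r_1<r_2<\infty$, so $V(r_1)=V(r_2)=0$. Also, for some $r\in[r_1,r_2]$,
\[
G''=a_1\ \text{ on }(r_1,r),\qquad G''=a_0\ \text{ on }(r,r_2).
\]
Where $G''$ is constant, $V''=4G''$. A concave function vanishing at $r_1$ and
$r_2$ cannot be negative between them, so $r>r_1$. On $(r_1,r)$ write
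$G'(t)=a_1(t-\rho)$. There $V'=a_1(4t-3\rho)$, and hence
\[
V(t)=2a_1(t-r_1)\bigl(t+r_1-\tfrac32\rho\bigr).
\]
As $V<0$, we get $r\le\frac32\rho-r_1$. Next, $V(r_1)=0$ means that
$a_1r_1(\rho-r_1)=2G(r_1)\le a_1r_1^2$, so $\rho\le2r_1$. Therefore $r\le\rho$ and
$G'(r_2)\le G'(r)\le0$. It follows that $G(r_2)=-\frac12r_2G'(r_2)\ge0$.

Since $(t^2G)'=tV$, the function $t^2G$ decreases on $(r_1,r_2)$, and so it is
nonnegative there. Thus $t^2G$ starts from zero and decreases only where it is
nonnegative. Hence $G\ge0$. The same argument for $-G$, with the phases
interchanged, gives $G\le0$.

\emph{Step 4: if $m=0$, then $b_k=o(\sqrt{\mu_k})$ and $\varphi_k=O(\mu_k)$.}
Here $\nu_k=o(\sqrt{\mu_k})$. So \eqref{one} gives
$\chi_kb_k\ge-o(\sqrt{\mu_k})$ at switches, and
$\sqrt{\mu_{j+1}}-\sqrt{\mu_j}=o(\mu_j)$ for all $j$. Let $l<k$ be consecutive
switches enclosing phase $0$; the other case is symmetric. Then
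\[
b_{l+1}\le o(\sqrt{\mu_l}),\qquad b_k\ge-o(\sqrt{\mu_k}),
\]
and in between $b$ decreases at a rate of at least $|a_0|/2$. Hence
$s_k-s_l=o(\sqrt{\mu_l}+\sqrt{\mu_k})$. It follows that $\mu_j\sim\mu_l$ for
$l\le j\le k$, and by monotonicity $b_j=o(\sqrt{\mu_j})$. Finally
$\varphi_j=O(\mu_j)$ by \eqref{one} at $l$ and \eqref{rec}.

\emph{Step 5: proof of (iii).} The coefficient $g_k=\nu_k/\mu_{k+1}$ in
\eqref{defs} satisfies
\[
g_{k+1}-g_k=m_k\frac{\mu_k}{\mu_{k+1}}-\frac{\nu_{k+1}^2}{\mu_{k+2}} .
\]
This is $O(1)$ if $m>0$ and $o(1)$ if $m=0$. By Steps 3 and 4,
$(g_{k+1}-g_k)\varphi_k=o(\mu_k)$. Also
$g_{k+1}(\varphi_{k+1}-\varphi_k)=O(|\nu_{k+1}|(|b_k|+\mu_k))=o(\mu_k)$. Hence
\begin{equation}\label{Y}
Y_{k+1}-Y_k=(A_1-A_0)\,\mu_k\,(\e_k-\omega+o(1)).
\end{equation}
At switches $\chi_kY_k\ge-C\mu_k$. For consecutive switches $l<k$, \eqref{Y}
therefore gives $s_k-s_l\le C(\mu_l+\mu_k)$. Since $\mu_j-\mu_l=o(s_k-s_l)$ for
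$l\le j\le k$, we conclude that $k-l$ is bounded.

Choose numbers $y_j$ with $y_{j+1}-y_j=\e_j-\omega$, and let $k,l$ be as in
\eqref{two}. Then $Y_k\ge-C\mu_k$, $Y_l\le C\mu_k$ and $Y_k-Y_l=O(\mu_k)$, so
both $Y_k$ and $Y_l$ are $O(\mu_k)$. Thus \eqref{two} becomes
$Y_k-Y_l\ge-o(\mu_k)$, and \eqref{Y} gives $y_k-y_l\ge-o(1)$. For fixed $N$ this
difference takes finitely many values. Hence $y_k\ge y_l$ near $\tau$, that is,
\[
y_{l+1}-y_{k+1}\le1 .
\]
The last inequality is also true when $|k-l|=1$. Now $y_{l+1}$ is a local maximum
of $y$ and $y_{k+1}$ is a local minimum. Every $y_j$ lies between the values at
the two neighbouring extrema, and these are a bounded number of steps away. As
$N$ was arbitrary, \eqref{bal} follows.

Decrease $k_N$ so that \eqref{bal} holds for all subblocks too. Let $\omega$ be
irrational, normalize $y_k=0$, and put $\varrho=\max_{0\le j\le N}y_{k+j}$. Then
$0\le\varrho-y_{k+j}<1$, since equality with $1$ is impossible. Hence
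\[
\e_k+\dots+\e_{k+j-1}=\lfloor j\omega+\varrho\rfloor\qquad(0\le j\le N),
\]
and the block is Sturmian. Lastly, for any $\omega\in(0,1)$, split the indices
$j<k$ into blocks of length $N$. On each block $\mu_j$ is constant up to a factor
$1+o(1)$. So \eqref{bal} gives $s_k^{-1}\sum_{j<k}\mu_j\e_j\to\omega$, which
proves the formula for the derivative.
\end{proof}

\begin{Remark}\label{fail}
In case (iii) the Weierstrass condition fails at $\tau$ for the right derivative
$v^\omega=(1-\omega)v^0+\omega v^1$. Indeed, $v^\omega$ does not maximize the
Hamiltonian, so the excess function
$E(t,x,v,v')=f(t,x,v')-f(t,x,v)-f_v(t,x,v)\cdot(v'-v)$ satisfies
\[
(1-\omega)E(\tau,x_*,v^\omega,v^0)+\omega E(\tau,x_*,v^\omega,v^1)<0 .
\]
This does not conflict with \cite{MT}, because $f$ is not convex and
$\bar x\notin C^1_{prd}$.
\end{Remark}

\begin{Remark}
When $B=0$, the theorem makes no assertion if $m=\infty$ and $c=0$, or if
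$m<\infty$ and either $A_0\ge A_1$ or $\omega\in\{0,1\}$.
\end{Remark}

\section{Existence of Sturmian Minimizers}
\label{sec:conv}

For scalar problems the conditions $B=0$ and $0<\omega<1$ actually force
infinitely many switches, for an interval of boundary slopes.

\begin{Th}\label{conv}
Let $n=1$ and let $\T$ be slowly varying at $t_0=0$ with $m<\infty$. Let
$z_*=(0,x_*,p_*)$ be a double point with $B=0$, $A_0<A_1$ and $0<\omega<1$. For
$t$ near $0$ assume that $f\ge v^2/C-C$ for all $x,v$. For $(t,x)$ near $(0,x_*)$
assume that $|f_x|\le C(1+|f|)$ and that $|f_v|\to\infty$ uniformly as
$|v|\to\infty$.

Fix $\bar v$ strictly between $v^0$ and $v^1$. For every sufficiently small
$t_1\in\T$, $t_1>0$, problem \eqref{vp} with
\[
x(0)=x_*,\qquad x(t_1)=x_*+\bar vt_1
\]
has a global minimizer. Every global minimizer has $p(0)=p_*$ and infinitely many
switches, and so obeys Theorem~\ref{main}(iii). The infimum over $C^1_{prd}$ is
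not attained.
\end{Th}

\begin{proof}
Here $O$ and $o$ refer to $t_1\to0$, uniformly over minimizers and steps.

\emph{Step 1: existence and bounds.} Minimize first over all functions with the
given boundary values and $\sum\mu_kv_k^2<\infty$. The affine function has cost
$O(t_1)$, so a minimizing sequence has $\sum\mu_kv_k^2=O(t_1)$. Along a weakly
convergent subsequence every $v_k$ and every $x_k$ converges. Fatou's lemma gives
a minimizer.

Any minimizer has $x_k-x_*=O(t_1)$ and $\sum\mu_k|f|=O(t_1)$. Varying one value
$x_k$ at a time gives \eqref{EL}, so $p$ has oscillation $O(t_1)$. Some $v_k$ is
$O(1)$. Hence $p=O(1)$, and then all $v_k$ are $O(1)$ by the assumption on $f_v$.
Thus these minimizers are exactly the Lipschitz global minimizers.

Inequality \eqref{W} now holds with error $O(\mu_k/t_1)=o(1)$. For steps in the
right half of $[0,t_1]$, the correction in Lemma~\ref{comp} is made on the left
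instead. Let $Q(v)=f(0,x_*,v)-p_*v+H^0(z_*)$, which is nonnegative and vanishes
only at $v^0$ and $v^1$. Taking $v=v^i$ in \eqref{W} gives
\[
Q(v_k)\le(p(0)-p_*)(v_k-v^i)+o(1),\qquad i=0,1 .
\]
Averaging with the weights $\mu_k/t_1$ yields $(p(0)-p_*)(\bar v-v^i)\ge-o(1)$
for both $i$. Hence $p(0)=p_*+o(1)$ and $Q(v_k)=o(1)$. So every step has a phase,
the minimizer is an orbit, and each phase occupies at least a fixed fraction of
$[0,t_1]$.

\emph{Step 2: there is no first switch.} Suppose that $\e_j=i$ for all $j<k$ and
$\e_k=1-i$. Put
\[
d=1-2i,\qquad\lambda=s_k,\qquad h=\mu_k=(m/2+o(1))\lambda^2 .
\]
By Step 1, $t_1-s_{k+1}\ge t_1/C$. Write $z(0)=(0,x_*,p(0))$ and
$\Phi_0=\Phi(z(0))$. Passing to the limit at $0$ in \eqref{W} gives
$d\,\Phi_0\le0$. Since $\Phi_p(z_*)=v^1-v^0\ne0$ and $\Phi(z_*)=B(z_*)=0$, we have
$B(z(0))=O(|\Phi_0|)$. Summing \eqref{evol} gives
\begin{equation}\label{Phik}
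\Phi(z_k)=\Phi_0+O(\lambda|\Phi_0|)+\tfrac12(A_i+o(1))\lambda^2 .
\end{equation}

We exchange step $k$ with an initial segment of almost the same length. Let $K$
be a large constant, and let $\ell$ be the last point of $\T$ not exceeding
$(1-K\lambda)h$. Since $\mu(\ell)=O(h^2)$, we have
$K\lambda h\le h-\ell=O(\lambda h)$. Take the orbit $z'$ from $z(0)$ with phase
$1-i$ on $[0,\ell)$ and phase $i$ on $[\ell,s_{k+1})$. By \eqref{orbit},
$z'-z=O(h)$. More precisely, with $X$ evaluated at $z(0)$,
\[
z'_k-z_k=d\,\ell X+O(\lambda h),\qquad z'_{k+1}-z_{k+1}=O(\lambda h).
\]
So \eqref{lower} gives $\Gamma\ge-O(\lambda^2h^2/t_1)=-o(h\lambda^2)$.

For $s_j<\ell$ we have $\hat w_j=z(0)+s_j(1,\bar H_p,-\bar H_x)+O(h^2)$, with
$\bar H$ differentiated at $z(0)$. The derivative of $\Phi$ in this direction is
$B(z(0))=o(1)$, so $\Phi(\hat w_j)=\Phi_0+o(h)$. At step $k$,
\[
\hat w_k=z_k+\tfrac12d\,\ell X+(0,h\bar H_p,0)+O(\lambda h),
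\]
so $\Phi(\hat w_k)=\Phi(z_k)+ch+o(h)$. The other terms of \eqref{Gamma} are
$O(h^3)$. With \eqref{Phik} we obtain
\begin{align*}
\Gamma&=-d\,\ell\,\Phi_0+d\,h\bigl(\Phi(z_k)+ch\bigr)+o(h^2)\\
&\le-(K-C)\lambda h|\Phi_0|+\tfrac12\bigl(d(A_i+cm)+o(1)\bigr)h\lambda^2,
\end{align*}
where $C$ does not depend on $K$. Take $K\ge C$. Since $0<\omega<1$, we have
$d(A_i+cm)<0$. This contradicts the lower bound for $\Gamma$.

\emph{Step 3: conclusion.} Both phases occur and there is no first switch, so
there are infinitely many. By \eqref{W}, $\Phi(z(0))=0$, and hence $p(0)=p_*$.
Replacing a minimizer by its chord on $[0,s_j]$ gives a function in $C^1_{prd}$
and changes the cost by $O(s_j)$. So the infimum over $C^1_{prd}$ equals the
Lipschitz minimum. It is not attained, because no minimizer has a limit of
$x^\Delta$ at $0$.
\end{proof}

\section{Special Cases}
\label{sec:sp}

\emph{Power time scales.} Let $\T=\T_\alpha$, let $f$ be given by \eqref{mod},
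and let $t_0=0$, $x(0)=0$. By Examples~\ref{power} and~\ref{model},
\[
\omega=\theta\quad\text{if }\alpha<1,\qquad\qquad
\omega=\theta+\beta\quad\text{if }\alpha=1 .
\]
Theorem~\ref{conv} applies whenever this number lies in $(0,1)$. If $\alpha>1$
and $\beta\ne0$, Theorem~\ref{main}(i) shows instead that $x^\Delta(0+)$ exists
for every Lipschitz strong local minimizer.

In particular, on $\{1/j:j\in\N\}\cup\{0\}$ take
\[
f(x,v)=v^2(1-v)^2+\frac{x^2}{2}+\frac{3-\sqrt5}{2}\,xv,\qquad
x(0)=0,\quad x(t_1)=\frac{t_1}{2},
\]
with $t_1$ small. For every global minimizer and every $N$, the blocks of $N$
phases close enough to $0$ are blocks of the Fibonacci word $0100101001001\dots$
On an interval, the last term of $f$ would have no effect on the minimizers.

\medskip

\emph{Uniform grids.} Let $\T=h\mathbb Z$ with $t_0,t_1$ fixed, and let
$\bar x_h$ be global minimizers with $|\bar x_h|$ and $|\bar x_h^\Delta|$ bounded
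independently of $h$. Let $z_*$ be a double point with $\tau<t_1$ and
$A_0<0<A_1$, and put $\omega=-A_0/(A_1-A_0)$. For every $N$ there is $\eta>0$ with
the following property. If $h<\eta$, if $l<k$ are switches, and if
$|z_j-z_*|<\eta$ for $l\le j\le k+2$, then every block of length $N$ in
$\e_{l+1}\dots\e_k$ satisfies the inequality in \eqref{bal}.

Indeed, the proof of Lemma~\ref{swap} involves boundedly many steps, and its
errors are uniform as $h\to0$ and $z_j\to z_*$. Here $\nu_j=0$ and $Y_j=B(z_j)$,
so \eqref{Y} is the second line of \eqref{evol}. The argument following
\eqref{Y} then applies unchanged.

\medskip

\emph{The $q$-calculus.} Let $\T=\{q^{-j}:j\ge0\}\cup\{0\}$ with $q>2$. Then
$\mu^{\Delta\Delta}=0$, but $\mu^\Delta=q-1$. Take \eqref{mod} with $\beta=0$ and
$0<\theta<1$, and let $t_0=0$. We claim that for small $t_1$ \emph{every}
sequence $(\e_k)$ is the phase sequence of a global minimizer, for its own
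boundary values, with $z_*=(0,0,0)$. So the hypothesis $\mu^\Delta\to0$ cannot be
removed from Theorem~\ref{main}.

Let $\bar x$ be the orbit from $z_*$ with phases $\e_k$. Then $p_k=O(s_k^2)$, so
$v_k=\e_k+O(s_k^2)$. For a competitor with the same boundary values and with
velocities $v'_k$, let $\e'_k\in\{0,1\}$ be nearest to $v'_k$. Put
$d_k=\e'_k-\e_k$ and $e_k=v'_k-v_k-d_k$. Since $W''>0$ at $0$ and $1$, and
$W(v'_k)\ge\frac14(v'_k-\e'_k)^2$,
\[
W(v'_k)-W(v_k)-W'(v_k)(v'_k-v_k)\ge e_k^2/C-Cs_k^2|d_k| .
\]
By \eqref{EL} and convexity in $x$, the cost increases by at least the sum of
these terms with weights $\mu_k$. This sum is nonnegative if all $d_k$ vanish.
Otherwise let $l$ be the largest index with $d_l\ne0$. The boundary conditions
give
\[
\Bigl|\sum\mu_ke_k\Bigr|=\Bigl|\sum\mu_kd_k\Bigr|\ge\mu_l-s_l=(q-2)s_l .
\]
By the Cauchy--Schwarz inequality the increase is at least
$(q-2)^2s_l^2/(Ct_1)-Cs_l^3$, which is positive for small $t_1$.

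\end{document}
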